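# The Shapley Triangle: A Classification of Pareto-Faithful Interaction Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearity, symmetry, dummy and efficiency determine the Shapley value, but at every interaction order $\ell\ge2$ they leave infinitely many indices. Tsai, Yeh and Ravikumar obtain a unique index, Faith-Shap, by restricting attention to weighted least squares fits. We show that no loss function or weighting has to be assumed. We ask only that an explanation never be beaten by another of the same order on *all coalitions at once*. Among indices defined for every number of features, this axiom and the four Shapley axioms leave exactly $\ell(\ell+1)/2$ possibilities. They form a triangular array whose corners are Faith-Shap, the Shapley–Taylor index and its dual. Every other index satisfying the Shapley axioms is beaten in this way on some game, including SHAP interaction values and $n$-Shapley values. Under the usual Pareto condition, the same classification holds for each fixed number $d\ge\ell+2$ of features, and this threshold is sharp. As a consequence, we obtain an axiomatization of Faith-Shap that makes no reference to regression.

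## 1 Introduction

An interaction index of order $\ell$ explains a prediction by scoring every set of at most $\ell$ features. Adding the scores contained in a coalition gives a surrogate for the model's output on that coalition. For $\ell=1$, four axioms force the scores to be the Shapley values [16]. For $\ell\ge2$ the same axioms admit, among many others, the Shapley–Taylor index [17], the $n$-Shapley values [1, 13] and Faith-Shap [18]. These can disagree even about the sign of an interaction.

Tsai, Yeh and Ravikumar [18] ask for a natural requirement that resolves this ambiguity, and they propose that the surrogate should be faithful to the model. They formalize faithfulness as minimizing a weighted sum of squared errors, with weights that are fixed in advance and are positive and finite on all nonempty proper coalitions. Within that class the Shapley axioms select Faith-Shap. Their theorem does not address indices outside the class, and a user who does not care about squared error has no reason to stay inside it.

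We replace the class by a condition that any reasonable notion of faithfulness should imply. Suppose an index returns an inexact explanation, and another explanation of the same order cuts its error by a fixed percentage on every coalition simultaneously. The second is then more faithful, however coalitions are weighted and errors are penalized. *Weak Pareto faithfulness* says that this never happens.

Our main result (Theorem 10) is that this condition reduces an infinite-dimensional family to a finite list. There is one index for each triple of nonnegative integers with $a+b+c=\ell-1$. For pairwise interactions the list is

$$\text{Faith-Shap},\qquad\text{Shapley–Taylor},\qquad\text{dual Shapley–Taylor}.$$

Thus two indices introduced on unrelated grounds are, up to duality, the only pairwise options. SHAP interaction values are not on the list, and Section 5 gives a seven-feature game on which they are beaten. At higher orders new indices appear between the three corners, and we give closed forms for all of them. Two further invariance properties isolate Faith-Shap (Theorem 13).

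The difficulty is that the weak axiom is not rigid in any fixed dimension: small perturbations of Faith-Shap still satisfy it. We therefore construct games with many features, in which an error is given the sign pattern of a low-degree polynomial. In the limit, the obstructions to this construction become orthogonality relations on $[0,1]$, and efficiency determines the measure in those relations.

## 2 Preliminaries

### 2.1 Notations

A *game* on $[d]$ is a function $v:2^{[d]}\to\mathbb R$. We identify it with the multilinear polynomial $\sum_R\hat v(R)x^R$, where $x^R=\prod_{i\in R}x_i$ and $\hat v$ is the Möbius transform. Its *order* is its degree, and $\mathcal V_\ell$ is the space of games of order at most $\ell$. We write $\Delta_Tv$ for the mixed derivative in the variables of $T$, and $\mathbf 1_S$ for the game equal to $1$ at $S$ and $0$ elsewhere.

*Layer $k$* consists of the coalitions of size $k$, and $\mathbb E_k$ is the average over it. The space of univariate polynomials of degree at most $m$ is $\mathcal P_m\subset\mathbb R[p]$. We put $(k)_j=k(k-1)\cdots(k-j+1)$.

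### 2.2 Definitions

The *diagonal* of $v$ is $\bar v(p)=\sum_R\hat v(R)p^{|R|}$. It is the mean of $v$ when features are present independently with probability $p$. Every $g=\sum_jg_jp^j\in\mathcal P_d$ is the diagonal of exactly one symmetric game on $[d]$, whose value on layer $k$ is

$$g^{[d]}(k)=\sum_jg_j\frac{(k)_j}{(d)_j}.\tag{1}$$

**Definition 1.** An *index of order $\ell$ on $d$ features* assigns scores $\mathcal E_T(v)$, $|T|\le\ell$, to each game on $[d]$. We identify it with its *surrogate map* $Pv=\sum_{|T|\le\ell}\mathcal E_T(v)x^T$. An index is *dimension-free* if it is given for every $d$ and appending an unused feature does not change the existing scores.

All the indices named in the introduction are dimension-free. For $\ell=1$ this is the "null player out" property [3]. A dimension-free index satisfies an axiom if it does so for every $d$.

Every linear projection $\Pi$ of $\mathbb R[p]$ onto $\mathcal P_m$ gives a dimension-free index $P_\Pi$ of order $m$. We let $P_\Pi x^R$ be the symmetric game on $R$ with diagonal $\Pi p^{|R|}$, and extend linearly.

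## 3 Background: Axioms for Interaction Indices

We use the following axioms in the form given in [18], and call them the *Shapley axioms*.

**Axiom 2 (Linearity).** The map $P$ is linear.

**Axiom 3 (Symmetry).** If exchanging features $i$ and $j$ leaves $v$ unchanged, it leaves $Pv$ unchanged.

**Axiom 4 (Dummy).** If $v$ does not depend on feature $i$, neither does $Pv$.

**Axiom 5 (Efficiency).** The games $Pv$ and $v$ agree at $\emptyset$ and at $[d]$.

Each index below satisfies all four.

**Faith-Shap** [18]. The surrogate minimizes $\sum_{0<|S|<d}(|S|-1)!\,(d-|S|-1)!\,(v(S)-q(S))^2$ over those $q\in\mathcal V_\ell$ that agree with $v$ at $\emptyset$ and $[d]$.

**Shapley–Taylor** [17]. Monomials of degree at most $\ell$ are kept. A monomial $x^R$ of higher degree is replaced by the average of $x^T$ over the $\ell$-subsets $T\subset R$.

**Dual Shapley–Taylor.** Put $v^\circ(S)=v([d]\setminus S)$. The *dual* of an index $P$ is $v\mapsto(Pv^\circ)^\circ$. It applies $P$ to the removal of features in place of their inclusion.

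**$n$-Shapley values** [1]. The top-order scores are the Shapley interaction indices of Grabisch and Roubens [9], and lower orders are adjusted to restore efficiency. The case $\ell=2$ gives the SHAP interaction values [13].

## 4 Pareto-Faithful Interaction Indices

**Axiom 6 (Weak Pareto faithfulness).** There are no game $v$ with $Pv\ne v$, explanation $q\in\mathcal V_\ell$ and number $\lambda<1$ such that

$$|v(S)-q(S)|\le\lambda\,|v(S)-Pv(S)|\qquad\text{for all }S\subseteq[d].$$

Under efficiency, such a competitor $q$ would itself be exact at $\emptyset$ and $[d]$. We also consider the usual, stronger form of the Pareto condition.

**Axiom 7 (Pareto faithfulness).** There are no game $v$ and $q\in\mathcal V_\ell$ with $|v-q|\le|v-Pv|$ on every coalition and strict inequality on at least one.

**Definition 8 (The Shapley triangle).** Let $a,b,c\ge0$ be integers with $a+b+c=\ell-1$, and put

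$$K_{abc}=\Big\{g\in\mathbb R[p]:\ p^{a+1}(1-p)^{b+1}\text{ divides }g,\ \ \int_0^1g(p)p^j\,dp=0\text{ for }0\le j<c\Big\}.$$

Let $\Pi_{abc}$ be the projection onto $\mathcal P_\ell$ with kernel $K_{abc}$, and let $P_{abc}$ be the corresponding index.

This projection exists. The space $K_{abc}$ is defined by $\ell+1$ linear conditions. An element of $K_{abc}\cap\mathcal P_\ell$ has the form $p^{a+1}(1-p)^{b+1}Q$ with $\deg Q<c$, and it is orthogonal to $Q$, so it is zero.

These indices have a direct description. For $d>\ell$, call layer $k$ *free* if $a<k<d-b$, and *exact* otherwise. On free layers put

$$\mu(S)=(|S|-a-1)!\,(d-|S|-b-1)!.\tag{2}$$

**Proposition 9.** The surrogate $P_{abc}v$ is the unique minimizer of $\sum_{S\text{ free}}\mu(S)(v(S)-q(S))^2$ among the $q\in\mathcal V_\ell$ that agree with $v$ on the exact layers. The indices $P_{abc}$ are distinct, satisfy the Shapley axioms and are Pareto faithful.

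In particular $P_{0,0,\ell-1}$ is Faith-Shap, and the dual of $P_{abc}$ is $P_{bac}$. Since $\Pi_{\ell-1,0,0}\,p^n=p^\ell$ for $n>\ell$, the index $P_{\ell-1,0,0}$ is Shapley–Taylor.

### 4.1 Axiomatic Characterization

**Theorem 10 (Classification).** For a dimension-free index of order $\ell\ge1$ satisfying the Shapley axioms, the following are equivalent:

1. It is weakly Pareto faithful.
2. It is Pareto faithful.
3. It is one of the $\ell(\ell+1)/2$ indices $P_{abc}$.

Both the squared loss and the weights (2) are therefore consequences of the axioms. The next two results concern a single number of features and do not assume that the index is dimension-free.

**Theorem 11 (Fixed dimension).** Let $d\ge\ell+2$. An index of order $\ell$ on $d$ features satisfies the Shapley axioms and Pareto faithfulness if and only if it is one of the $P_{abc}$. For $d=\ell+1$ and $\ell\ge2$ there are infinitely many such indices.

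**Theorem 12 (Stability).** For all $\ell,n$ and $\varepsilon>0$ there is $d_0$ with the following property. If an index of order $\ell$ on $d\ge d_0$ features satisfies the Shapley axioms and weak Pareto faithfulness, then for some $(a,b,c)$ its scores on all games $x^R$ with $|R|\le n$ are within $\varepsilon$ of those of $P_{abc}$.

To single out Faith-Shap, call an index *self-dual* if it equals its dual. Call a sequence of indices $P_\ell$ of orders $\ell=1,2,\dots$ *consistent* if $P_\ell P_{\ell+1}=P_\ell$. This says that summarizing a finer explanation gives the coarser one.

**Theorem 13 (Faith-Shap).** Among dimension-free indices satisfying the Shapley axioms and weak Pareto faithfulness:

1. Faith-Shap is the only self-dual index of order two.
2. The Faith-Shap indices form the only consistent sequence of self-dual indices.
3. At each order $\ell$ and for each $d>\ell$, Faith-Shap is the only index for which no coalition other than $\emptyset$ and $[d]$ is reproduced exactly in every game.

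## 5 Contrasting the Triangle with Other Interaction Indices

The top-order scores of $P_{abc}$ average a derivative along the diagonal against the law $\mathrm{Beta}(\ell-a,\ell-b)$; see Proposition 14. The Shapley interaction index uses the uniform law. Matching it would require $a=b=\ell-1$, which is impossible for $\ell\ge2$. By Theorem 10, the $n$-Shapley values fail weak Pareto faithfulness at every order above one.

| Index ($\ell\ge2$) | Top-order law | Weakly Pareto faithful | $(a,b,c)$ |
|---|---|---|---|
| Faith-Shap | $\mathrm{Beta}(\ell,\ell)$ | yes | $(0,0,\ell-1)$ |
| Shapley–Taylor | $\mathrm{Beta}(1,\ell)$ | yes | $(\ell-1,0,0)$ |
| Dual Shapley–Taylor | $\mathrm{Beta}(\ell,1)$ | yes | $(0,\ell-1,0)$ |
| $n$-Shapley | $\mathrm{Beta}(1,1)$ | no | none |

### 5.1 Example

Let $d=7$, $i=x_1+x_2$ and $j=x_3+x_4+x_5$. Consider $v=(x_6-x_7)f(i,j)$, with $f$ as follows.

| $f(i,j)$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
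|---|---|---|---|---|
| $i=0$ | $1$ | $-29$ | $-1$ | $-1$ |
| $i=1$ | $1$ | $1$ | $1$ | $33$ |
| $i=2$ | $1$ | $1$ | $1$ | $1$ |

The layer averages of $f$ are $1,-17,0.4,0.8,13.8,1$. They sum to zero, so features 6 and 7 have Shapley value zero in $v$.

The average marginal contributions of feature 1 to $f$, by layer, are $0,22.5,1,8.5,-32$, which also sum to zero. By symmetry and efficiency, all Shapley values of $f$ vanish. Up to sign, these are the interactions in $v$ between features 1–5 and features 6 and 7. The remaining Shapley values and interactions vanish because $v$ is antisymmetric in 6 and 7.

The SHAP interaction explanation of $v$ is therefore identically zero. The pairwise explanation

$$q=\tfrac1{13}(x_6-x_7)(1+6i-2j)$$

has the sign of $v$ everywhere and satisfies $|q|\le|v|$. It is strictly more accurate on all 64 coalitions where the SHAP explanation errs, and it is exact on the other 64.

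## 6 Algebraic Properties

**Proposition 14.** Writing $s=|S|\le\ell$ and $t=|T|$, the scores of $P_{abc}$ are

$$\mathcal E_S(v)=\hat v(S)+(-1)^{\ell-s}\sum_{T\supset S,\ t>\ell}\binom{t-s-1}{\ell-s}\frac{\binom{t-a-1}{t-s}}{\binom{t+c}{t-s}}\,\hat v(T).\tag{3}$$

For $s=\ell$, the score $\mathcal E_S(v)$ is the mean of $\overline{\Delta_Sv}(p)$ under $p\sim\mathrm{Beta}(\ell-a,\ell-b)$.

At the Faith-Shap and Shapley–Taylor corners these are the formulas of [18] and [17].

## 7 Related Work

**Related work in cooperative game theory.** Charnes et al. [2] represented the Shapley value as a weighted least squares fit, and Ruiz et al. [15] axiomatized the resulting family of values. Hammer and Holzman [12] studied higher-order fits with uniform weights. Faigle and Grabisch [5] observed that every linear value solves some least squares problem if general quadratic forms are allowed. Optimality for an unspecified quadratic form thus restricts nothing, in contrast to Axiom 6.

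**Feature interactions in explainable AI.** The closest result is the uniqueness theorem of [18], which assumes a weighted least squares form. The characterization in [17] prescribes which low-order scores vanish on unanimity games. Fumagalli et al. [7] represent pairwise Shapley interactions through an iterated regression. They use the weights (2) with $a=b$, including infinite weights on the extreme layers. Each stage of their regression keeps the previous fit fixed, so there is no conflict with Section 5. PolySHAP [8] uses the Faith-Shap fit to estimate Shapley values. We know of no earlier classification of interaction indices by a Pareto condition.

**Techniques.** The moment argument in Lemma 17 is the one used for semivalues in [4]. Products of differences are a standard tool on layers of the cube [6]. The determinant criterion in the proof of Theorem 12 is known from the theory of sign vectors [14]. The univariate projections $\Pi_{abc}$ are of the kind used with generalized Jacobi polynomials in spectral methods [10]. The last step in the proof of Theorem 10 is in the spirit of Hahn's theorem on orthogonal polynomials with orthogonal derivatives [11].

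## 8 Conclusion

The Shapley axioms and a weak Pareto condition leave finitely many interaction indices at each order. The only remaining choice is how many of the smallest and largest coalition sizes to reproduce exactly. Faith-Shap reproduces only what efficiency requires, and Shapley–Taylor reproduces as many small sizes as possible. The result concerns all games, and it does not measure how much an index outside the triangle loses on a typical trained model.

## Appendix A Organization

Appendix B restates the Pareto axioms in terms of signs and reduces indices to univariate projections. Appendix C proves the propositions, and Appendix D proves the theorems. The central construction is Lemma 18.

## Appendix B Auxiliary Theoretical Results

**Lemma 15 (Signs).** A linear index satisfying Axiom 6 is a projection onto $\mathcal V_\ell$. For a projection $P$ onto $\mathcal V_\ell$:

1. Axiom 6 fails if and only if some nonzero $r\in\ker P$ and some $u\in\mathcal V_\ell$ have the same sign ($+$, $-$ or $0$) on every coalition.
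2. Axiom 7 fails if and only if some $r\in\ker P$ and some nonzero $u\in\mathcal V_\ell$ satisfy $ru>0$ on the support of $u$.

*Proof.* If $v\in\mathcal V_\ell$ and $Pv\ne v$, then $q=v$ violates Axiom 6. Given $r$ and $u$ as in either statement, take $v=r$ and $q=\varepsilon u$ with $\varepsilon>0$ small. Conversely, given a violation, put $r=v-Pv$ and $u=q-Pv$. Then $|r-u|\le|r|$ gives $u^2\le2ru$, and $u$ is nonzero wherever $|r-u|<|r|$. ∎

Axiom 7 implies Axiom 6. Under the dummy axiom, an index restricts to games on any subset of the features, and by Lemma 15 both Pareto axioms pass to the restriction.

**Lemma 16 (Reduction).** A dimension-free projection onto $\mathcal V_\ell$ satisfies the Shapley axioms if and only if it equals $P_\Pi$ for a projection $\Pi$ onto $\mathcal P_\ell$ whose kernel consists of polynomials vanishing at $0$ and $1$. On $d$ features the same holds with $\Pi$ defined on $\mathcal P_d$.

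*Proof.* Assume the axioms. By dummy, $\mathcal E_T(x^R)=0$ unless $T\subseteq R$. By symmetry, for fixed $R$ the score of $T\subseteq R$ depends only on $|T|$. Let $i,j\notin R$ and $T\subseteq R$ with $|T|<\ell$. Symmetry and dummy applied to $(x_i+x_j)x^R$ give

$$\mathcal E_{T\cup i}(x^{R\cup i})=\mathcal E_{T\cup j}(x^{R\cup j}).$$

Efficiency fixes the score of $\emptyset$. Hence $Px^R$ is a symmetric game on $R$ whose diagonal depends only on $|R|$. Define $\Pi p^{|R|}$ to be that diagonal.

Conversely, $P_\Pi$ is linear, commutes with permutations and introduces no new variables. It satisfies $\overline{P_\Pi v}=\Pi\bar v$. Since $\bar v(0)=v(\emptyset)$ and $\bar v(1)=v([d])$, efficiency is the stated condition on the kernel. ∎

Call a projection $\Pi$ of $\mathbb R[p]$ onto $\mathcal P_m$ *admissible* if $P_\Pi$ satisfies Axiom 6 for all $d$. Efficiency is not required. For $m\ge1$, define a projection $\Pi'$ onto $\mathcal P_{m-1}$ by $\Pi'(g')=(\Pi g)'$. This is well defined because $\Pi1=1$, and

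$$\ker\Pi'=\{g':g\in\ker\Pi\}.$$

**Lemma 17 (Derivatives).** If $v$ does not depend on features $i,j$, then

$$P_\Pi\big((x_i-x_j)v\big)=(x_i-x_j)P_{\Pi'}v.\tag{4}$$

If $\Pi$ is admissible, so is $\Pi'$. In that case the $m$-th derivative is $\Pi^{(m)}g=\int g\,d\nu$ for a probability measure $\nu$ on $[0,1]$.

*Proof.* Take $v=x^R$ with $|R|=n$, and write $P_\Pi(x_ix^R)=A+x_iB$. Here $A$ and $B$ are symmetric games on $R$ that do not depend on the choice of $i$. By symmetry in the $n+1$ variables, $\bar B=(\Pi p^{n+1})'/(n+1)=\Pi'p^n$. So $B=P_{\Pi'}x^R$, which gives (4).

A pair $r,u$ as in Lemma 15(1) for $\Pi'$ becomes one for $\Pi$ after multiplication by $x_i-x_j$, with two new features $i,j$. Thus admissibility passes to derivatives.

Finally, $L=\Pi^{(m)}$ is a linear functional with $L(1)=1$. Suppose $L(p^k(1-p)^{d-k})<0$. For $|S|=k$ and a suitable $t>0$, the positive game $1+t\mathbf 1_S$ then lies in $\ker P_L$. It has the sign of $u=1$, a contradiction. So $L$ is nonnegative on every $p^k(1-p)^{d-k}$, and Hausdorff's moment theorem gives $\nu$. ∎

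We call $\nu$ the *top measure* of $\Pi$. All derivatives of $\Pi$ have the same top measure.

## Appendix C Proof of Propositions

We first record an identity. Let $g\in K_{abc}$ and $j\ge0$. Let $F$ be a polynomial of degree less than $c+j$ that is divisible by $p^{(j-a-1)_+}(1-p)^{(j-b-1)_+}$. Then

$$\int_0^1g^{(j)}F\,dp=0.\tag{5}$$

To see this, integrate by parts $j$ times. In a boundary term $g^{(j-1-i)}F^{(i)}$ at $0$, the first factor vanishes if $i\ge j-a-1$, and the second vanishes otherwise. The same holds at $1$. The remaining integral $\int gF^{(j)}$ is zero because $\deg F^{(j)}<c$.

### C.1 Proof of Proposition 9

Write $P=P_{abc}$, and let $\mathcal U$ be the space of games in $\mathcal V_\ell$ that vanish on the exact layers. We show that

$$\ker P=\Big\{r:\ r=0\text{ on exact layers},\ \sum_{S\text{ free}}\mu(S)r(S)u(S)=0\text{ for all }u\in\mathcal U\Big\}.\tag{6}$$

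The kernel is spanned by the games $r=x^R-Px^R$. Each is symmetric on $R$, with diagonal $g\in K_{abc}$. Since $p^{a+1}(1-p)^{b+1}$ divides $g$, we have $r(S)=0$ when $|S\cap R|\le a$ or $|R\setminus S|\le b$. This covers the exact layers.

Let $u\in\mathcal U$. By the beta integral, the sum in (6) is a positive multiple of

$$\int_0^1\overline{ru}(p)\,p^{-a-1}(1-p)^{-b-1}\,dp,$$

where $ru$ is the pointwise product. Expanding both games in the variables $x_i-p$ gives

$$\overline{ru}(p)=\sum_T\big(p(1-p)\big)^{|T|}\,\overline{\Delta_Tr}(p)\,\overline{\Delta_Tu}(p).$$

Fix $T$ and put $j=|T|$. The polynomial $\overline{\Delta_Tr}$ is a constant multiple of $g^{(j)}$. As a game on $[d]\setminus T$, the derivative $\Delta_Tu$ vanishes on coalitions with at most $a-j$ members or at most $b-j$ nonmembers. Its diagonal is therefore divisible by $p^{(a+1-j)_+}(1-p)^{(b+1-j)_+}$, and it has degree at most $\ell-j$. Thus

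$$F=p^{j-a-1}(1-p)^{j-b-1}\,\overline{\Delta_Tu}$$

satisfies the hypotheses of (5), and every term integrates to zero. This proves one inclusion in (6).

If $r$ belongs to the right side of (6), then so does $Pr=r-(r-Pr)$. Hence $Pr$ lies in $\mathcal U$ and is orthogonal to itself, so $Pr=0$.

The least squares description follows from (6) and Pythagoras' theorem. Any $q\in\mathcal V_\ell$ with $|v-q|\le|v-Pv|$ everywhere is feasible and has no larger loss, so $q=Pv$. This gives Axiom 7. The Shapley axioms follow from Lemma 16.

Finally, $\sum_S(-1)^{|S|}u(S)=0$ for $u\in\mathcal V_\ell$ and $d>\ell$. So by (6), the game

$$r_*(S)=(-1)^{|S|}/\mu(S)\text{ on free layers},\qquad r_*(S)=0\text{ on exact layers}\tag{7}$$

lies in $\ker P$. The coalitions reproduced exactly in every game are therefore precisely those in the exact layers. These determine $(a,b,c)$. ∎

### C.2 Proof of Proposition 14

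Let $J$ denote $c$-fold integration from $0$. Then $g\in K_{abc}$ if and only if $p^{a+c+1}(1-p)^{b+c+1}$ divides $Jg$. For $t>\ell$ it follows that

$$J\Pi_{abc}\,p^t=\frac{t!}{(t+c)!}\,p^{a+c+1}H(p),$$

where $H$ is the Taylor polynomial of degree $b+c=\ell-a-1$ of $p^{t-a-1}$ at $1$. For $a<s\le\ell$, the coefficient of $p^{s-a-1}$ in $H$ is

$$\binom{t-a-1}{t-s}\sum_{i=0}^{\ell-s}(-1)^i\binom{t-s}{i}=(-1)^{\ell-s}\binom{t-a-1}{t-s}\binom{t-s-1}{\ell-s}.$$

Differentiate $c$ times and divide the coefficient of $p^s$ by $\binom ts$. This gives the coefficient of $\hat v(T)$ in (3). For $s\le a$ both are zero.

For the second statement, apply (5) with $j=\ell$ and $F=p^{\ell-a-1}(1-p)^{\ell-b-1}$. It shows that $\overline{\Delta_S(v-Pv)}$ has mean zero under the beta law. Since $\Delta_SPv$ is the constant $\mathcal E_S(v)$, the statement follows. ∎

## Appendix D Proof of Theorems

### D.1 Proof of Theorem 10

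The implications (3) ⇒ (2) ⇒ (1) are already proved. For (1) ⇒ (3) we need two lemmas.

**Lemma 18 (From signs to an inequality).** Let $\Pi$ be admissible of order $m\ge1$, with top measure $\nu$. Let $g\in\ker\Pi$ and $U\in\mathcal P_m$. At each endpoint of $[0,1]$, suppose that $g$ and $U$ vanish to the same order, that this order is less than $m$ (possibly zero), and that $gU>0$ at nearby interior points. Then $\nu((0,1))>0$ and

$$\int_{(0,1)}\frac{g(p)U(p)}{(p(1-p))^m}\,d\nu(p)\le0.\tag{8}$$

*Proof.* The integrand is positive near the endpoints, so the integral is defined in $(-\infty,\infty]$. Suppose the conclusion fails. Choose $\alpha\in(0,\frac12)$ such that:

- $gU>0$ on $(0,\alpha]\cup[1-\alpha,1)$;
- $\nu$ has no atom at $\alpha$ or $1-\alpha$;
- either $\nu((0,1))=0$, or the integral (8) taken over $[\alpha,1-\alpha]$ is positive.

Fix $M$ with $M\alpha^m>\max_{[0,1]}|U|$. Take $d=2mN$ features, with $N$ large, split into blocks $B_1,\dots,B_{2m}$ of size $N$. Put

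$$t_i=\frac{|S\cap B_i|}{N},\qquad s_j=t_{2j-1}-t_{2j},\qquad h=s_1\cdots s_m,\qquad u=U^{[d]}+Mh\in\mathcal V_m.$$

Write $P=P_\Pi$. We construct $r\in\ker P$ with the sign of $u$ everywhere, contradicting Lemma 15.

**Step 1: an element of the kernel.** The game $h$ is the average of the products $h_*=\prod_{j=1}^m(x_{i_j}-x_{i'_j})$ with $i_j\in B_{2j-1}$ and $i'_j\in B_{2j}$. Wherever $h_*\ne0$, exactly $m$ of its $2m$ features are present. For any function $\varphi$ of the coalition size, applying (4) $m$ times therefore gives

$$P(h\varphi)=h\sum_k\pi_k\varphi(k),\qquad\pi_k=\int\Pr[m+\mathrm{Bin}(d-2m,p)=k]\,d\nu(p).\tag{9}$$

Antisymmetrizing $h$ under the $m$ transpositions $(i_j\ i'_j)$ gives $N^{-m}h_*$. Hence

$$\mathbb E_k[h^2]=N^{-m}\,\mathbb E_k[h_*^2]=\Big(\frac2N\Big)^m\frac{(k)_m(d-k)_m}{(d)_{2m}}.\tag{10}$$

Call layer $k$ *central* if $\alpha\le k/d\le1-\alpha$. If $\nu((0,1))=0$, then $\pi_k=0$ on central layers for large $N$, and we put $\varepsilon_N=1$. Otherwise, let $\varepsilon_N$ be the average of $(gU)(k/d)$ over central layers with weights $\pi_k/\mathbb E_k[h^2]$. The measures $\sum_k\pi_k\delta_{k/d}$ converge weakly to $\nu$. By (10) and the choice of $\alpha$, in either case $\varepsilon_N\to\varepsilon>0$.

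On central layers put

$$\tau_k=\frac{\varepsilon_N-(gU)(k/d)}{M},\qquad\varphi(k)=\frac{\tau_k}{\mathbb E_k[h^2]}.$$

On the other layers put $\tau_k=\varphi(k)=0$. Then $P(h\varphi)=0$ by (9). Also $Pg^{[d]}=0$, since it is symmetric with diagonal $\Pi g=0$. So

$$r_0=g^{[d]}+h\varphi\in\ker P.$$

**Step 2: permitted corrections.** Since $P$ commutes with permutations, $\mathcal E_T(\mathbf 1_S)$ depends on $S$ only through $|S|$ and $S\cap T$. On each layer it thus agrees with a game of order at most $m$. Consequently $Pw=0$ whenever $w$ is orthogonal to $\mathcal V_m$ on each layer.

If $w$ is a function of $t=(t_1,\dots,t_{2m})$, it suffices that $w$ be orthogonal on each layer to the polynomials of degree at most $m$ in $t$. Indeed, for $|T|\le m$ the conditional mean of $x^T$ given $t$ is such a polynomial. We now choose $w$ on each layer so that $r_0+w$ has the sign of $u$.

**Step 3: the extreme layers.** Let $e<m$ be the common order of vanishing at $0$, so that the coefficients $g_e$ and $U_e$ have the same sign. On layers $k<m$ we have $h=0$. In particular, $g^{[d]}$ and $u$ both vanish on layers $k<e$.

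For $k\ge e$ put $\rho_k=(k)_e/(d)_e>0$. For $k\ge m$, the AM–GM inequality gives $|h|\le(2k/d)^m$, while $\rho_k\ge(k/(md))^e$. Together with (1), this gives, throughout each layer $k\ge e$,

$$g^{[d]}=\rho_k\big(g_e+O(k/d)\big),\qquad u=\rho_k\big(U_e+O(k/d)\big),$$

with constants independent of $N$. Taking complements gives the same estimates at the other end. So there is $\beta\in(0,\alpha)$, independent of $N$, such that $w=0$ works whenever $k/d<\beta$ or $k/d>1-\beta$.

**Step 4: a dual condition on the other layers.** Let $\beta\le k/d\le1-\beta$. Put $y_i=t_i-k/d$, so that $y$ lies in $H=\{y\in\mathbb R^{2m}:\sum y_i=0\}$. Let $Y_k$ be the set of values of $y$ on layer $k$. We claim that for large $N$, for all these $k$, and for every nonzero polynomial $q$ on $H$ of degree at most $m$,

$$qu\ge0\text{ on }Y_k\quad\Longrightarrow\quad\mathbb E_k[qr_0]>0.\tag{11}$$

This claim supplies the required correction. If none existed, the convex cone $C$ of functions on $Y_k$ with the sign of $u$ would be disjoint from the affine space of permitted functions $r_0+w$. Separation would give a nonzero function $q$ with $\mathbb E_k[qr]\ge\mathbb E_k[q(r_0+w)]$ for all $r\in C$ and all permitted $w$. Varying $w$ shows that $q$ is a polynomial of degree at most $m$. Scaling $r$ shows that $\mathbb E_k[qr]\ge0\ge\mathbb E_k[qr_0]$. The first inequality, for all $r\in C$, gives $qu\ge0$. This contradicts (11).

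**Step 5: proof of (11).** As coordinates on $H$, use $s_1,\dots,s_m$ and the sums $y_{2j-1}+y_{2j}$ for $j<m$. Let $[q]$ be the coefficient of $s_1\cdots s_m$ in $q$. Exchanging $B_{2j-1}$ and $B_{2j}$ reverses $s_j$ and fixes the other coordinates. The part of $q$ that is odd in every $s_j$ is $[q]h$. Therefore

$$\mathbb E_k[qr_0]=g^{[d]}(k)\,\mathbb E_k[q]+\tau_k[q].\tag{12}$$

By Stirling's formula, a point $y\in Y_k$ has probability $\exp(-NI+O(\log N))$. Here $I=\sum_i\mathrm{KL}(k/d+y_i\,\|\,k/d)$, with KL the binary relative entropy. There are constants $0<C_1<C_2$, depending only on $\beta$, with $C_1|y|^2\le I\le C_2|y|^2$. Also $|Y_k|\le(N+1)^{2m}$. In particular, $y$ concentrates at $0$.

Suppose (11) fails along a sequence $N\to\infty$, with layers $k_N$ and polynomials $q_N$. Normalize the coefficients and pass to a subsequence. We may then assume that $q_N\to q\ne0$, that $k_N/d\to p$, and that the layers are either all central or all noncentral.

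*Central layers.* The sets $Y_{k_N}$ become dense in $\Omega=\{y\in H:\|y\|_\infty<\alpha\}$. So $qF\ge0$ on $\Omega$, where

$$F=U(p)+Ms_1\cdots s_m.$$

We show that $F$ divides $q$. If $U(p)=0$, then $F$ changes sign across each hyperplane $s_j=0$ at its generic points, so each $s_j$ divides $q$.

If $U(p)\ne0$, then $F$ is irreducible. By the choice of $M$, it changes sign across an open piece of the graph $s_1=-U(p)/(Ms_2\cdots s_m)$ inside $\Omega$. The polynomial $q$ vanishes on this piece. Substituting for $s_1$ in $q$ thus gives the zero rational function, and $F$ divides $q$ by Gauss's lemma.

Since $\deg q\le m$ and $qF\ge0$, we get $q=\lambda F$ with $\lambda>0$. Then (12) converges to

$$g(p)\,\lambda U(p)+\frac{\varepsilon-g(p)U(p)}{M}\,\lambda M=\lambda\varepsilon>0,$$

a contradiction.

*Noncentral layers.* Here $\tau_{k_N}=0$ and $g(p)U(p)>0$. Assume both factors are positive; the other case is the same with signs reversed. For some $\eta\in(0,\beta)$ and all large $N$, we have $u>0$ on the ball $|y|\le\eta$. So $q_N\ge0$ at the points of $Y_{k_N}$ in this ball, and $q\ge0$ on the whole ball.

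As $q\ne0$, there is $y_0$ with $C_2|y_0|^2<C_1\eta^2$ and $q(y_0)>0$. The point of $Y_{k_N}$ nearest to $y_0$ contributes at least $\exp(-NC_2|y_0|^2-o(N))$ to $\mathbb E_{k_N}[q_N]$. All points outside the ball together contribute at most $\exp(-NC_1\eta^2+o(N))$ in absolute value. So $\mathbb E_{k_N}[q_N]>0$ for large $N$, and (12) is positive, again a contradiction.

This proves (11), and $r=r_0+w$ is the required game. ∎

Let $\Pi$ be admissible of order $m$. Let $e_0$ and $e_1$ be the smallest orders of vanishing at $0$ and at $1$ among nonzero elements of $\ker\Pi$. Put

$$\omega=p^{e_0}(1-p)^{e_1},\qquad\mathcal G=\{G:\omega G\in\ker\Pi\},\qquad d\sigma=\frac{\omega^2}{(p(1-p))^m}\,d\nu\ \text{ on }(0,1).$$

The space $\mathcal G$ has codimension $n=m+1-e_0-e_1$ in $\mathbb R[p]$. Neither $G(0)$ nor $G(1)$ vanishes identically on it.

**Lemma 19 (From the inequality to orthogonality).** Suppose $e_0,e_1<m$ and $n\ge1$. There is a nonzero finite measure $\tilde\sigma=\kappa\sigma+\theta_0\delta_0+\theta_1\delta_1$, with $\kappa,\theta_0,\theta_1\ge0$, such that

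$$\int GQ\,d\tilde\sigma=0\qquad\text{for all }G\in\mathcal G,\ Q\in\mathcal P_{n-1}.\tag{13}$$

If $n\ge2$, we can take $\kappa=1$. If $n=1$ or $\nu$ has infinite support, then every linear functional vanishing on $\mathcal G$ has the form $G\mapsto\int GQ\,d\tilde\sigma$ with $Q\in\mathcal P_{n-1}$.

*Proof.* Call $(G,Q)\in\mathcal G\times\mathcal P_{n-1}$ *matched* if $GQ$ is positive at both endpoints. For a matched pair, Lemma 18 applied to $\omega G$ and $\omega Q$ gives $\sigma\ne0$ and

$$B(G,Q):=\int GQ\,d\sigma\le0.$$

In particular, $\sigma$ is finite as soon as a matched pair exists.

Let $n\ge2$. Some $G\in\mathcal G$ has $G(0)G(1)\ne0$, and every such $G$ belongs to a matched pair. Fix such a $G$. Adding to $Q$ any polynomial in $\mathcal P_{n-1}$ that vanishes at both endpoints keeps the pair matched. So $B(G,\cdot)$ vanishes on these polynomials. Taking limits of matched pairs also gives

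$$G(0)B(G,1-p)\le0,\qquad G(1)B(G,p)\le0.$$

By perturbing $G$, these facts extend to all of $\mathcal G$. A linear functional whose product with the nonzero functional $G(0)$ is never positive must equal $-\theta_0G(0)$ for some $\theta_0\ge0$. The same holds at $1$. Hence

$$B(G,Q)=-\theta_0G(0)Q(0)-\theta_1G(1)Q(1),$$

which is (13) with $\kappa=1$.

Let $n=1$. By separation, a subspace of $\mathbb R^j$ that misses the open positive orthant is orthogonal to a nonzero nonnegative vector. If there is no matched pair, apply this to $\{(G(0),G(1)):G\in\mathcal G\}$ and take $\kappa=0$. Otherwise apply it to $\{(B(G,1),G(0),G(1)):G\in\mathcal G\}$.

Under the last hypothesis of the lemma, $\tilde\sigma$ has at least $n$ support points. The functionals in (13) then form a space of dimension $n$, which is the codimension of $\mathcal G$. ∎

**Proof of (1) ⇒ (3).** By Lemmas 15 and 16, the index is $P_\Pi$ for an admissible $\Pi$, and every element of $K=\ker\Pi$ vanishes at both endpoints. Let $a+1$ and $b+1$ be the smallest orders of vanishing in $K$ at $0$ and $1$. Since $K$ has codimension $\ell+1$, the integer $c=\ell-1-a-b$ is nonnegative. It suffices to show $K\subseteq K_{abc}$, because the codimensions agree. This is immediate if $c=0$, so assume $c\ge1$.

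**Step 1: the top measure has infinite support.** Let $K_j$ be the kernel of $\Pi^{(\ell-j)}$, which has order $j$. Let $A_j$ be the $(j+1)$-dimensional space of linear functionals vanishing on $K_j$. Call a functional *discrete* if it is a finite combination of values and derivatives at points.

Suppose $\nu$ has finite support. We show by induction that each $A_j$ consists of discrete functionals. This is true of $A_0$. For $j\ge1$, the functionals $g\mapsto L(g')$ with $L\in A_{j-1}$ form a $j$-dimensional subspace of $A_j$, and they vanish on constants. We need one more discrete element of $A_j$, nonzero on constants.

If all of $K_j$ vanishes at an endpoint, take evaluation there. Otherwise Lemma 19 applies with $e_0=e_1=0$, and we take integration against $\tilde\sigma$. This completes the induction.

By efficiency, however, $A_{\ell-1}$ contains $g\mapsto\int_0^1g\,dp$. This functional is not discrete, because it is positive on every product $\prod_i(p-p_i)^{2k}$. So $\nu$ has infinite support.

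**Step 2: the measure at order $\ell-1$.** For $\Pi'$ we have $m=\ell-1$, $(e_0,e_1)=(a,b)$ and $n=c+1\ge2$. Since $a,b\le\ell-2$, Lemma 19 applies. Denote its objects by $\omega_1=p^a(1-p)^b$, $\mathcal G_1$, $\sigma_1$ and $\tilde\sigma_1$.

By efficiency, $G\mapsto\int_0^1\omega_1G\,dp$ vanishes on $\mathcal G_1$. Moments determine a finite signed measure on $[0,1]$, so there is a nonzero polynomial $Q_1$ with

$$\omega_1\,dp=Q_1\,d\tilde\sigma_1.\tag{14}$$

On $(0,1)$, away from the zeros of $Q_1$, we get $d\sigma_1=(\omega_1/Q_1)\,dp$. As $\sigma_1$ is finite, $Q_1$ has no zero in $(0,1)$.

**Step 3: $Q_1$ is constant.** Lemma 19 also applies to $\Pi$, with $n=c$, because $a+1,b+1\le\ell-1$. Here $\omega=p(1-p)\omega_1$ and

$$d\sigma=p(1-p)\,d\sigma_1=(\omega/Q_1)\,dp.$$

For $G\in\mathcal G$, the polynomial

$$(\omega G)'/\omega_1=\big((a+1)(1-p)-(b+1)p\big)G+p(1-p)G'$$

lies in $\mathcal G_1$, so its $\tilde\sigma_1$-integral is zero. By Lemma 19 there is a polynomial $Q$ such that

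$$\int\frac{(\omega G)'}{\omega_1}\,d\tilde\sigma_1=\int GQ\,d\tilde\sigma\qquad\text{for all }G\in\mathbb R[p].$$

Take $G=p(1-p)Q_1^2F$ with an arbitrary polynomial $F$. Both integrands vanish at the endpoints, so the atoms contribute nothing. The left side equals $\int_0^1(\omega G)'/Q_1\,dp$. Integrating it by parts gives

$$\int_0^1\omega\,p(1-p)\,F\,Q_1'\,dp=\kappa\int_0^1\omega\,p(1-p)\,F\,QQ_1\,dp.$$

Since $F$ is arbitrary, $Q_1'=\kappa QQ_1$. A polynomial that divides its own derivative is constant.

By (14), $\tilde\sigma_1$ is now a nonzero multiple of $\omega_1\,dp$. So (13) for $\Pi'$ says that $\int_0^1g'p^j\,dp=0$ for all $g\in K$ and $0\le j\le c$. Integration by parts gives $\int_0^1gp^j\,dp=0$ for $0\le j<c$. Hence $K\subseteq K_{abc}$. ∎

### D.2 Proof of Theorem 11

Sufficiency is Proposition 9. For necessity, let $P$ satisfy the axioms. We use Lemma 16 and apply Lemma 15(2) to restrictions of $P$. Put $\chi(S)=(-1)^{\ell+1-|S|}$.

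**Step 1: $\ell+1$ features.** Write the residual $x^{[\ell+1]}-Px^{[\ell+1]}$ as $\chi(S)w_{|S|}$. Efficiency and the top Möbius coefficient give

$$w_0=w_{\ell+1}=0,\qquad\sum_k\binom{\ell+1}{k}w_k=1.\tag{15}$$

If $w_{|S|}>0>w_{|T|}$, then $u=\chi(\mathbf 1_S-\mathbf 1_T)$ has order at most $\ell$ and has the sign of the residual on its support. This is excluded, so all $w_k\ge0$.

Let $k_0$ be the first index with $w_k>0$, and let $k_1-1$ be the last. Define $a=k_0-1$, $b=\ell+1-k_1$ and $c=k_1-k_0-1$. These are nonnegative and sum to $\ell-1$.

**Step 2: $\ell+2$ features.** Let $z\in\mathbb R^{\ell+2}$ have sum $1$, and write $z(S)=\sum_{i\in S}z_i$. Let $r$ be the sum over $i$ of $z_i$ times the residual of $x^{[\ell+2]\setminus i}$. On a layer $1\le k\le\ell+1$ with $w_k+w_{k-1}>0$,

$$r(S)=\chi(S)(w_k+w_{k-1})\big(t_k-z(S)\big),\qquad t_k=\frac{w_k}{w_k+w_{k-1}}.$$

We have $t_{k_0}=1$ and $t_{k_1}=0$, and $t_{k_0+1}$ is defined.

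Suppose $t_k$ is defined and $j=k-k_0\ge2$. Choose $B\subset A$ with $|B|=k_0$ and $|A|=k$, and put

$$y=\mathbf 1_A+(j-1)\mathbf 1_B-\sum_{i\in A\setminus B}\mathbf 1_{B\cup i}.$$

The function $y$ is orthogonal to every affine game, so $u=\chi y$ has order at most $\ell$.

Let $D=t_k+(j-1)-jt_{k_0+1}$ and $\varepsilon=D/(2j)$. Since $B$ is nonempty and $A$ is proper, we can choose $z$ with sum $1$ such that

$$t_{k_0}-z(B)=\varepsilon,\qquad t_{k_0+1}-z(B\cup i)=-\varepsilon\quad(i\in A\setminus B).$$

Then $t_k-z(A)=D-(2j-1)\varepsilon=\varepsilon$. So $ru$ has the sign of $D$ throughout the support of $u$. Lemma 15, applied to $\pm u$, forces $D=0$.

Thus $t_k$ is affine in $k$ wherever it is defined, and $t_k=(k_1-k)/(k_1-k_0)$. By induction, $w_k/w_{k-1}=(k_1-k)/(k-k_0)$ for $k_0<k<k_1$. Hence, for $k_0\le k<k_1$, the value $w_k$ is proportional to

$$\frac1{(k-a-1)!\,(\ell-b-k)!}.$$

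The residual in Step 1 is therefore a multiple of the game (7) on $\ell+1$ features, so it lies in $\ker P_{abc}$. It follows that $P$ and $P_{abc}$ agree on games of order at most $\ell+1$.

**Step 3: induction on the order.** Let $\ell+2\le n\le d$, and suppose the two indices agree on games of order less than $n$. Work on the features $[n]$. The game $\psi=(P-P_{abc})x^{[n]}$ is symmetric, has order at most $\ell$ and vanishes at $\emptyset$. So $\psi(S)=|S|\psi_1(|S|)$ with $\psi_1\in\mathcal P_{\ell-1}$.

Let $r_0=(1-x_1)r_*$, with $r_*$ as in (7) on $n$ features. Since $n-1>\ell$, we have $\sum_{S\not\ni1}(-1)^{|S|}u(S)=0$ for all $u\in\mathcal V_\ell$. So $r_0\in\ker P_{abc}$ by (6). Its top Möbius coefficient is

$$\gamma=(-1)^n\sum_{S\not\ni1,\ S\text{ free}}\frac1{\mu(S)}\ne0.$$

Hence $Pr_0=\gamma\psi$. The game $r=\psi-r_0/\gamma$ lies in $\ker P$, and it equals $\psi$ on coalitions containing feature 1.

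The game $u=x_1\psi_1(|S|)$ belongs to $\mathcal V_\ell$ and satisfies $ru>0$ on its support. So $u=0$, and therefore $\psi=0$. This completes the induction.

**Sharpness.** Let $d=\ell+1$. Each nonnegative solution $w$ of (15) defines an index that satisfies the Shapley axioms and has kernel spanned by $\chi w$. If $r$ is in this kernel and $ru>0$ on the support of a nonzero $u$, then $\sum_S\chi(S)u(S)\ne0$, so $u\notin\mathcal V_\ell$. All these indices are thus Pareto faithful. They form a simplex of dimension $\ell-1$. ∎

### D.3 Proof of Theorem 12

**Boundedness.** Let $P_\Pi$ have order $m$ and satisfy Axiom 6 on $d\ge|R|+2m$ features. We show by induction on $m$ that the coefficients of $P_\Pi x^R$ are bounded in terms of $|R|$ and $m$.

By the proof of Lemma 17, each nonconstant coefficient is a coefficient of some $P_{\Pi'}x^{R\setminus i}$, and $P_{\Pi'}$ satisfies Axiom 6 on $d-2$ features. So the nonconstant coefficients are bounded. (For $m=0$ there are none.) The residual $x^R-P_\Pi x^R$ can be neither everywhere positive nor everywhere negative, which bounds the constant coefficient.

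**Closedness.** Fix the number of features. By Lemma 15, a projection $P$ satisfies Axiom 6 exactly when $\det(PD|_{\mathcal V_\ell})\ne0$ for every positive diagonal matrix $D$ indexed by coalitions. By the Cauchy–Binet formula, this determinant is a homogeneous multi-affine polynomial in the entries of $D$. It equals $1$ at $D=I$.

If all its coefficients are nonnegative, it has no positive zero. If one coefficient is negative, sending the variables outside that monomial to zero gives a negative value, and hence a positive zero. So Axiom 6 is equivalent to nonnegativity of the coefficients, which is a closed condition on $P$.

**Conclusion.** Suppose there were counterexamples with $d\to\infty$. By Lemma 16, boundedness and a diagonal argument, a subsequence converges on every game $x^R$ to a dimension-free index. The limit satisfies the Shapley axioms. By closedness, applied to each restriction, it satisfies Axiom 6. By Theorem 10 it is some $P_{abc}$, a contradiction. ∎

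*Remark.* For $\ell\ge2$ one cannot take $\varepsilon=0$. Apply the determinant criterion to games vanishing at $\emptyset$ and $[d]$. For Faith-Shap, each coefficient is a positive multiple of a squared minor of the design matrix. Coefficients whose minor is zero vanish for every projection, and the others stay positive under small perturbations. So every nearby efficient projection also satisfies Axiom 6 on $d$ features.

### D.4 Proof of Theorem 13

By Theorem 10, the index is some $P_{abc}$. It is self-dual exactly when $a=b$. For $\ell=2$ this forces $a=b=0$, which proves (1). Statement (3) follows from the last paragraph of Section C.1.

For (2), consistency means that the univariate kernels decrease with the order. The Faith-Shap kernels $K_{0,0,\ell-1}$ do so.

Conversely, the only triple at order one is $(0,0,0)$. Suppose $P_\ell$ is Faith-Shap and $P_{\ell+1}=P_{aac}$, where $2a+c=\ell$. Put $\omega=(p(1-p))^{a+1}$, and let $G$ be the orthogonal polynomial of degree $c$ for the weight $\omega$ on $[0,1]$. Then $\omega G\in K_{aac}$, while $\int_0^1\omega Gp^c\,dp\ne0$. The inclusion $K_{aac}\subseteq K_{0,0,\ell-1}$ therefore requires $c\ge\ell-1$. Hence $a=0$, and $P_{\ell+1}$ is Faith-Shap. ∎
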